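# Cloning Reconsidered: From $\sqrt n$ to $O(1)$ Messages per Gradient Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richtárik, Gasanov and Burlachenko (2024) sharpened the theory of EF21 by cloning $n$ clients onto at most $2n$ machines, and then obtained the same gain without clones. We determine how much more cloning can achieve when a new machine may store pieces of several clients' data. Suppose each client has $s$ samples with $L$-smooth nonconvex losses, there are $N$ machines of capacity $s$, and $T=L\Delta/\varepsilon$. For $n\le N\le4n$, high accuracy and high dimension, we prove that the optimal total number of messages is
$$\Theta\Big(T\Big(1+\sqrt{n/s}+\frac{(2n-N)_+^{3/2}}{n}\Big)\Big).$$
Thus, for $s\ge n$, there is a threshold at $2n$ machines. With $1.99n$ machines, every method needs $\Omega(\sqrt n\,T)$ messages and $\Omega(\sqrt n\,dT)$ bits. With $2n$ machines, $O(T)$ messages suffice. With $3n$ machines and $s\ge n^2$, the optimal number of bits is $\Theta(dT)$, independently of $n$. In that case $O(T/\alpha)$ outputs of any $\alpha$-contractive compressor also suffice, a factor $n$ below the guarantee for EF21. No similarity between the losses is assumed. The lower bounds allow arbitrary encodings, interaction, randomization and local steps.

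## 1 Introduction

When a dataset is too large for one machine, every gradient step requires information from several of them. We study the problem
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)=\frac1m\sum_{j=1}^m\phi_j(x)\Big\},\qquad m=ns,\tag{1}$$
where $n\ge2$ and $f_i$ is the average of the $s$ sample losses $\phi_j$ held by client $i$. The goal is a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$. The cost is the total communication from the machines to the server.

### 1.1 Communication compression and cloning

A random map $\mathcal C$ belongs to the class $\mathbb C(\alpha)$ of contractive compressors if $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2$ for all $x$. Top$K$ is an example, with $\alpha=K/d$.

EF21 (Richtárik et al., 2021) sends $n$ compressed vectors per round. Richtárik et al. (2024) showed that $O(L_{\rm AM}\Delta/(\alpha\varepsilon))$ rounds suffice. Here $\Delta$ is the initial gap, and $L_{\rm AM}$ is the arithmetic mean of the local smoothness constants, which replaces their quadratic mean. Their first proof copies clients onto extra machines, and their later proofs make the copies unnecessary. Berg Thomsen et al. (2026) study the exact worst-case rates of error feedback.

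Without cloning, variance reduction saves a factor $\sqrt n$ in total communication (Fang et al., 2018; Gorbunov et al., 2021). Larger savings are known when the local Hessians are similar (Szlendak et al., 2022).

Data replication is studied in gradient coding. There it protects against slow machines (Tandon et al., 2017; Bitar et al., 2020) or shortens messages in proportion to the extra storage (Ye and Abbe, 2018). We know of no earlier result in which constant replication removes the factor $\sqrt n$.

On the side of lower bounds, Huang et al. (2022) bound the number of rounds of zero-respecting methods, and Tyurin (2026) treats bandwidth-limited networks. Korhonen and Alistarh (2021) and Ghadiri et al. (2024) prove bit bounds for unrestricted protocols on problems such as quadratic minimization and regression. These works do not optimize over replicated placements of the data.

### 1.2 Assumptions

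**Assumption 1.** Every $\phi_j$ has an $L$-Lipschitz gradient.

**Assumption 2.** $f(0)-\inf f\le\Delta$, and $T:=L\Delta/\varepsilon\ge1$.

Unequal constants $L_j$, with mean $L_{\rm AM}$, reduce to Assumption 1 by the construction of Richtárik et al. (2024). Replace $\phi_j$ by $N_j=\lceil L_j/L_{\rm AM}\rceil$ copies of $2\phi_j/N_j$, and pad with zero losses to $2m$ samples. This preserves $f$ and makes every loss $2L_{\rm AM}$-smooth. So, after doubling the capacity, our upper bounds hold with $L=2L_{\rm AM}$.

**Placements.** A placement on $N\ge n$ machines is a family of sets $S_1,\dots,S_N$, each of size at most $s$, that covers $[m]$. It is fixed before the losses are chosen. Making the copies is a one-time cost that we do not count.

**Algorithms.** The server holds no data and makes a sequence of *calls*. The called machine $i$ queries values and gradients of the losses $\phi_j$, $j\in S_i$, at any points it likes, and then sends a message. Eventually the server outputs $\hat x$.

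All decisions are measurable functions of the earlier messages, a shared random seed and, for a machine, its own oracle answers. The vector $\nabla f(0)$ is given to everyone; computing it would take $n$ messages once.

The *message cost* is the expected number of calls when a message may be any finite list of reals. The *bit cost* is the expected number of calls when every message is one bit.

### 1.3 Summary of contributions

Write
$$\kappa:=(2n-N)_+,\qquad \Gamma:=1+\sqrt{n/s}+\kappa^{3/2}/n.$$

i) With three copies of the data and $s\ge n^2$, either $O(T/\alpha)$ compressed vectors or $O(dT)$ bits suffice (Theorem 1).

ii) For all $N$ and $s$, $O(\Gamma T)$ messages suffice, with at most two copies of each sample (Theorem 2).

iii) For $N\le 4n$, no placement and no algorithm improves either result by more than a constant factor (Theorem 3).

For $s\ge n^2$, the totals compare as follows.

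| Machines | Method | Total communication |
|---|---|---|
| $n$ | EF21 with Top$K$ | $O(ndT)$ coordinates |
| $n$ | MARINA (Gorbunov et al., 2021) | $O(\sqrt n\,dT)$ coordinates |
| at most $1.99n$ | any (Theorem 3) | $\Omega(\sqrt n\,dT)$ bits |
| $2n$ | Theorem 2 | $O(dT\log^2n)$ bits |
| $3n$ | Theorems 1 and 3 | $\Theta(dT)$ bits |

Throughout, $c$, $C$ and the constants hidden in $O(\cdot)$ are absolute.

## 2 Cloning in Four Steps

### 2.1 Step 1: Cloning across clients

**Example 1.** Arrange $n^2$ vectors $D_{uv}$ of norm at most one in a table, with client $u$ holding row $u$. Averaging $k$ random rows estimates the mean with squared error of order $1/k$.

Now add $n$ machines that hold the columns. Draw $k$ rows and $k$ columns, and form
$$\text{mean of the drawn rows}+\text{mean of the drawn columns}-\text{mean of their intersections}.$$
This takes $2k$ messages, because the column machines can subtract the intersections themselves. The squared error is now at most $1/k^2$.

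The formula is a randomized form of the Boolean sum of interpolation theory (Gordon, 1971), and it extends to $r$ copies.

Let $D$ be an array of vectors indexed by $[q]^r$, and let machine $(c,u)$ know the entries whose $c$-th index is $u$. Write $\bar D$ for the mean of the entries and $|D|^2$ for the mean of their squared norms. For $p_1,\dots,p_r\in\mathbb R^q$, set
$$D(p_1,\dots,p_r):=\sum_{u_1,\dots,u_r}p_1(u_1)\cdots p_r(u_r)D_{u_1\dots u_r}.$$
Let $\mu$ be the uniform distribution on $[q]$. Let $\hat\mu_1,\dots,\hat\mu_r$ be independent empirical distributions, each of $k$ independent uniform draws. Define
$$\hat D:=\sum_{c=1}^rD(\mu-\hat\mu_1,\dots,\mu-\hat\mu_{c-1},\hat\mu_c,\mu,\dots,\mu).\tag2$$
The $c$-th term is an average of $k$ vectors, one from each drawn machine $(c,u)$. Each of these has norm at most $2^{r-1}$ times the largest norm of an entry.

**Lemma 1 (The errors multiply).** $\mathbb E\hat D=\bar D$ and $\mathbb E\|\hat D-\bar D\|^2\le k^{-r}|D|^2$.

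**The grid placement.** Take $r\in\{2,3\}$ and a block of $q$ clients with $q^{r-1}\le s$. Put sample number $b\in\{0,\dots,s-1\}$ of client $u$ into the *shard*
$$(u,\ u+b)\quad\text{if }r=2,\qquad (u,\ u+b,\ u+\lfloor b/q\rfloor)\quad\text{if }r=3,$$
with indices modulo $q$. Machine $(c,u)$ stores the shards whose $c$-th index is $u$.

The machines $(1,u)$ are the original clients. Every machine receives one sample for each $b$, hence exactly $s$ samples.

For each shard, let $h$ be $q^{r-1}/s$ times the sum of its losses. A shard has at most $2s/q^{r-1}$ samples, so $h$ is $2L$-smooth. The mean of the shard functions equals the mean of the $f_i$ over the block. We write $\nabla h(x)$ for the array of their gradients.

### 2.2 Step 2: From one average to a whole trajectory

Over $2^l$ steps of length $\eta$, gradients change by $O(2^lL\eta)$. With three copies, Lemma 1 estimates the mean change to accuracy $O(L\eta)$ using about $2^{2l/3}$ messages. This is much less than $2^l$, so long time scales cost little per step.

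We combine the scales along a binary tree, as in continual counting (Dwork et al., 2010) and tree-based variance reduction (Asi et al., 2021). Vectors are delivered by repeated compression, as in Huang et al. (2022).

> **Algorithm 1 (three copies).** Use the grid placement with $q=n$ and $r=3$. Set $x^0=0$ and $g^0=\nabla f(0)$. For $t=1,\dots,H-1$:
>
> 1. Set $x^t=x^{t-1}-\eta g^{t-1}/\|g^{t-1}\|$, with $0/0=0$.
> 2. Let $2^l$ be the largest power of two dividing $t$. Set $D=\nabla h(x^t)-\nabla h(x^{t-2^l})$.
> 3. Make fresh draws for (2), with $k=\lceil2^{5l/6}\rceil$.
> 4. Each drawn machine delivers its vector $v$ by $\lceil3(l+1)/\alpha\rceil$ updates $y\leftarrow y+\mathcal C(v-y)$, starting from $y=0$.
> 5. The server evaluates (2) on the delivered vectors, and adds the result to $g^{t-2^l}$ to obtain $g^t$.
>
> Output $x^t$ for $t$ uniform in $\{t<H:\|g^t\|\le\frac2H\sum_{t'<H}\|g^{t'}\|\}$.

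**Theorem 1 (Three copies).** Let Assumptions 1–2 hold, with $N=3n$ and $s\ge n^2$. Set $\eta=\sqrt\varepsilon/(366L)$ and $H=\lceil2\Delta/(L\eta^2)\rceil$. For any compressors in $\mathbb C(\alpha)$, Algorithm 1 achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$ with $O(T/\alpha)$ compressed vectors in total. With grid rounding in step 4, it achieves the same accuracy with $O(dT)$ bits.

A drawn machine needs only two iterates and the seed. So the server also sends only $O(T)$ vectors.

### 2.3 Step 3: From three copies to two

Two copies are the borderline case. Scale $2^l$ now needs about $2^l$ messages, and all $\log n$ scales contribute equally to both the cost and the error.

Two changes remove these logarithms from the message count. First, the draws for each scale are spread over time, so that one called machine serves all scales. Second, we estimate second differences of the gradient path, which cannot be large at all scales at once. This is a discrete form of a classical square-function estimate (cf. Dorronsoro, 1985). Appendix C gives the algorithm.

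**Theorem 2 (At most two copies).** Let Assumptions 1–2 hold. For all $s\ge1$ and $N\ge n$, there are a placement and an algorithm that achieve $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$ with $O(\Gamma T)$ messages in expectation. Each message has $O(d\log^2n)$ bits.

### 2.4 Step 4: From algorithms to lower bounds

Each term of $\Gamma$ reflects an obstruction:

- No single machine knows the global gradient.
- Independent variation between samples is seen only by contacting many machines.
- At least $\kappa s$ samples have no second copy.

**Theorem 3 (Lower bounds).** Fix any placement with $n\le N\le2n^2$. Let $Q\ge1$, $T\ge Cm$ and $d\ge CT\log(mQT)$. Consider an algorithm in which each machine makes at most $Q$ oracle queries, and which achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$ on every instance satisfying Assumptions 1–2. In the worst case,
$$\text{message cost}\ge cT\Big(\sqrt{\frac nN}+\sqrt{\frac ns}+\frac{\kappa^{3/2}}n\Big),\qquad\text{bit cost}\ge c\,dT\Big(\sqrt{\frac nN}+\frac{\kappa^{3/2}}n\Big).$$

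Our algorithms make $\mathrm{poly}(m,T)$ queries, while $Q$ may be exponential in $d/T$. The optimal message cost is therefore $\Theta(\Gamma T)$ for $n\le N\le4n$.

The factor $1/\alpha$ in Theorem 1 is also necessary. Consider the compressor that returns its input with probability $\alpha$ and zero otherwise. Put its coins into the seed and skip the erased transmissions. A method with $R$ expected transmissions then becomes an algorithm with message cost $\alpha R$.

The proof of Theorem 3 builds on the hidden chain of Carmon et al. (2020) and the smooth progress indicator of Arjevani et al. (2023). We add a lock to each link. Its key is the average of vectors attached to the samples.

## 3 Limitations

The gain is in total communication, and the number of sequential rounds does not improve. Cloning requires permission to copy data, so it suits data centers better than private federated learning. Smoothness constants of samples or shards can be much larger than those of whole clients.

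Theorem 3 concerns oracle access and a fixed placement. It does not cover a random placement drawn after the losses are chosen.

For $s\ge n$ and $N\le4n$, our bit bounds match within a factor $\log^2n$. We leave open this factor, the bit complexity for $s<n$, and the regime $N\gg n$.

## A Basic Results and Lemmas

### A.1 Proof of Lemma 1

Telescoping gives $\bar D-\hat D=D(\mu-\hat\mu_1,\dots,\mu-\hat\mu_r)$. The arguments are independent and centered. Each has covariance
$$\frac1k\Big(\frac Iq-\mu\mu^\top\Big)\preceq\frac I{kq}.$$
Their tensor product is therefore centered, with covariance at most $(kq)^{-r}I$. Apply this to each of the $d$ coordinates of $D$ and sum. ∎

### A.2 Descent lemma

**Lemma 2.** Use the step and the output rule of Algorithm 1 with any estimates $g^t$, and let $H=\lceil2\Delta/(L\eta^2)\rceil$. Put $e^t=g^t-\nabla f(x^t)$. If $\frac1H\sum_{t<H}\mathbb E\|e^t\|^2\le(AL\eta)^2$ for some $A\ge1$, then $\mathbb E\|\nabla f(\hat x)\|^2\le(6AL\eta)^2$.

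*Proof.* Define $x^H$ by the same step rule. Smoothness gives
$$f(x^{t+1})\le f(x^t)-\eta\|g^t\|+\eta\|e^t\|+L\eta^2/2.$$
Summing yields $\frac1H\sum_t\|g^t\|\le L\eta+\frac1H\sum_t\|e^t\|$. So at the output index, $g^t$ has root mean square at most $2(1+A)L\eta$.

That index is uniform on at least $H/2$ values, so there $e^t$ has root mean square at most $\sqrt2AL\eta$. Add the two bounds. ∎

### A.3 Volumes and rounding

A ball of radius $R\sqrt p$ in $\mathbb R^p$ has volume at most $(\sqrt{2\pi e}\,R)^p$.

Rounding a vector of norm at most $R$ to the grid $(\rho/\sqrt d)\mathbb Z^d$ causes error at most $\rho$. By the volume bound, the result has at most $(C(1+R/\rho))^d$ possible values. It can thus be sent in $O(d\log(2+R/\rho))$ bits.

### A.4 Densities of sums

**Lemma 3 (Bobkov and Chistyakov, 2014).** Let $\mathsf M(X)$ denote the essential supremum of the density of $X$. For independent random vectors in $\mathbb R^p$ with bounded densities,
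$$\mathsf M(X_1+\dots+X_g)^{-2/p}\ge\frac1e\sum_{i=1}^g\mathsf M(X_i)^{-2/p}.$$

## B Proof of Theorem 1 (Three Copies)

At a step of level $l$, the entries of $D$ have norm at most $2^{l+1}L\eta$. The draws are fresh, so Lemma 1 bounds the root mean square sampling error by
$$2^{l+1}L\eta\cdot2^{-5l/4}=2\cdot2^{-l/4}L\eta.$$

Each delivered vector $v$ has norm at most $8\cdot2^lL\eta$, and step 4 gives
$$\mathbb E\big[\|y-v\|^2\mid v\big]\le e^{-3(l+1)}\|v\|^2\le16^{-l}\|v\|^2.$$
Since (2) is a sum of three averages, delivery adds root mean square error at most $24\cdot2^{-l}L\eta$. Rounding to accuracy $8\cdot2^{-l}L\eta$ gives the same bound with $O(d(l+1))$ bits per vector.

The recursion $t\mapsto t-2^l$ visits each level at most once. Minkowski's inequality gives
$$(\mathbb E\|e^t\|^2)^{1/2}\le L\eta\sum_{l\ge0}\big(2\cdot2^{-l/4}+24\cdot2^{-l}\big)\le61L\eta.$$
Lemma 2 now gives the stated accuracy.

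At most $H2^{-l}$ steps have level $l$, and
$$\sum_{l\ge0}H2^{-l}\cdot3\lceil2^{5l/6}\rceil(l+1)=O(H)=O(T).$$
This proves both cost bounds. ∎

## C Proof of Theorem 2 (At Most Two Copies)

### C.1 Algorithm

**Blocks.** Leave $\kappa$ clients uncloned. Treat each as a block of size $q=1$, whose one machine serves as both row and column. Give these blocks the period $\tau=\lceil n/\sqrt\kappa\rceil$.

Split the other clients into $\lceil(n-\kappa)/s\rceil$ blocks of sizes $q\le s$. Give each the grid placement with $r=2$ and the period $\tau=\lceil\sqrt{n/q}\rceil$.

This uses $2n-\kappa\le N$ machines. With block weights $w=q/n$, we have
$$\sum_{\rm blocks}w^2\tau^2\le8,\qquad\sum_{\rm blocks}\frac1\tau\le\frac{\kappa^{3/2}}n+\sqrt{\Big\lceil\frac{n-\kappa}s\Big\rceil}\le\Gamma.\tag3$$
For the first bound, each kind of block contributes at most 4. The second uses Cauchy–Schwarz on $\sum\sqrt w$.

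**Decomposition.** Fix a block, and call step $t=\nu\tau$ its *tick* $\nu$. Put $a(\nu)=\nabla h(x^{\nu\tau})-\nabla h(0)$, with $a(\nu)=0$ for $\nu\le0$. Each entry changes by at most $\lambda:=2L\eta\tau$ per tick. Define
$$D_{l,i}:=a(2^li)-2a(2^l(i-1))+a(2^l(i-2)),\qquad W_{l,i}:=\{2^li,\dots,2^l(i+1)-1\}.$$
With $I_l:=\lfloor\nu/2^l\rfloor-2$, define the linear extrapolation
$$E_l(\nu):=a(2^lI_l)+(\nu/2^l-I_l)\big[a(2^lI_l)-a(2^l(I_l-1))\big].$$

We have $2I_{l+1}\in\{I_l-2,I_l-3\}$. So $E_l-E_{l+1}$ is a combination of the six arrays $a(2^li)$ with $I_l-5\le i\le I_l$. Its coefficients have absolute sum at most 14, and it vanishes on affine sequences.

On this range, $a(2^li)$ equals an affine function of $i$ plus $\sum_{i'=I_l-3}^i(i-i'+1)D_{l,i'}$. With $l_*:=\lceil\log_2q\rceil$, telescoping therefore gives
$$a(\nu)=\big[a(\nu)-E_0(\nu)\big]+\sum_{l<l_*}\ \sum_{i=I_l-3}^{I_l}c_{l,i}(\nu)D_{l,i}+E_{l_*}(\nu),\tag4$$
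with deterministic coefficients $|c_{l,i}(\nu)|\le56$. Every pair $(l,i)$ in (4) satisfies
$$W_{l,i}\subset(\nu-6\cdot2^l,\ \nu-2^l).\tag5$$

**Messages.** The seed assigns to each tick $\nu\ge1$ of each block an independent uniform row and column.

1. The mean $\bar D_{l,i}$ is estimated by (2), using the $2^l$ rows and columns of the ticks in $W_{l,i}$. At tick $\nu$, its row and its column each send one message. It contains their vectors for $D_{l,\lfloor\nu/2^l\rfloor}$, for all $l<l_*$. Arrays with $i\le0$ vanish and are skipped.
2. The row of tick $\nu$ also sends its row mean of $a(\nu)-E_0(\nu)$.
3. If $2^{l_*}$ divides $\nu$, all $q$ rows report their row means of $a(\nu)$. These reports determine the means of the arrays $E_{l_*}$.
4. At each step $t$ between ticks, with probability $1/\tau$, a uniform client $u$ of the block sends $\nabla f_u(x^t)-\nabla f_u(x^{t-1})$. These draws are independent of all others.

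At a tick, the server estimates $\bar a(\nu)$ by substituting items 1–3 into (4). Until the next tick, it adds $\tau$ times each vector from item 4.

The vector $g^t$ is $\nabla f(0)$ plus the $w$-weighted sum of the block estimates. The step and the output rule are those of Algorithm 1.

### C.2 A lemma

**Lemma 4.** Along every trajectory, $\sum_{l\ge0}\sum_{i:\,2^li<H/\tau}2^{-l}|D_{l,i}|^2\le24\lambda^2H/\tau$.

*Proof.* Let $\chi_{l,i}:\mathbb Z\to\mathbb R$ equal $1$ on $(2^l(i-1),2^li]$, equal $-1$ on $(2^l(i-2),2^l(i-1)]$, and vanish elsewhere. Then
$$D_{l,i}=\sum_\nu\chi_{l,i}(\nu)\,[a(\nu)-a(\nu-1)].$$

For $l\le l'$, the inner product $\langle\chi_{l,i},\chi_{l',i'}\rangle$ is $2^l$ times the jump of $\chi_{l',i'}$ at $2^l(i-1)$. Each function has three jumps, of sizes 1, 2 and 1. So the absolute inner products sum to at most $4\cdot2^l$, whether we sum over $i$ or over $i'$.

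The Gram matrix of the vectors $2^{-l/2}\chi_{l,i}$ thus has absolute row sums at most $4\sum_{b\in\mathbb Z}2^{-|b|/2}<24$. Its operator norm is at most 24. Apply this coordinatewise to the increments with $1\le\nu<H/\tau$. ∎

### C.3 Main result

**Orthogonality.** By (5), an estimate from item 1 is used only after its window has ended. Hence $x^0,\dots,x^{t_0}$ depend only on draws attached to steps before $t_0$.

Before rounding, $e^t$ is a sum of errors from items 1, 2 and 4. Each has the form $\Lambda(\zeta)D$ and has a start time $t_0$, where:

- $D$ is determined by $x^0,\dots,x^{t_0}$;
- $\zeta$ is a set of draws attached to steps $t_0$ or later;
- $\Lambda(\zeta)$ is a linear map with mean zero.

Two such terms with disjoint sets of draws are orthogonal in $L^2$. Indeed, if $t_0\le t_0'$, then $\zeta'$ is independent of $(\zeta,D,D')$.

Split the terms of item 1 into three classes by $l\bmod3$, and put the remaining terms into a fourth class. By (5), the terms in a class use disjoint draws, also across blocks. So $\mathbb E\|e^t\|^2$ is at most four times the sum of the second moments of all terms.

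**Size of the error.** Consider one block, omitting the factor $w^2$. Item 2 contributes at most $16\lambda^2$ per step. Item 4 contributes at most $\tau\cdot\tau L^2\eta^2\le\lambda^2$ per step.

Each pair $(l,i)$ is used during at most $4\cdot2^l\tau$ steps. By Lemmas 1 and 4, item 1 contributes over the whole run at most
$$\sum_{l,i}4\cdot2^l\tau\cdot56^2\cdot4^{-l}\,\mathbb E|D_{l,i}|^2=O(H\lambda^2).$$
Summing over blocks with (3) gives $\frac1H\sum_t\mathbb E\|e^t\|^2=O(L^2\eta^2)$.

**Rounding.** Round each vector deterministically to accuracy $L\eta/n^2$. In item 3, send the difference between consecutive rounded values, so that errors do not accumulate. The argument above applies to the resulting iterates, since they depend on the same draws.

The coefficients of the rounded vectors in $g^t$ have absolute sum $O(n^2)$, because $\tau\le n$. So rounding adds error $O(L\eta)$.

Every transmitted vector has norm $O(n^2L\eta)$ and thus takes $O(d\log n)$ bits. A message contains $O(\log n)$ vectors.

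**Cost.** Lemma 2 applies with $\eta=c\sqrt\varepsilon/L$ and $H=O(T)$. A block sends at most $4H/\tau$ messages in expectation. By (3), the total is $O(\Gamma T)$. ∎

## D Proof of Theorem 3 (Lower Bounds)

Throughout this section, $\delta:=1/250$.

### D.1 A guessing game

Attach a vector $a_j\in\mathbb R^p$ to each sample, and let $\bar a=\frac1m\sum_ja_j$. Machine $i$ has the *view* $(a_j)_{j\in S_i}$.

A *$K$-call protocol* is deterministic and makes at most $K$ calls. A called machine may privately write down guesses for $\bar a$, up to $Q$ in total per machine. The protocol *wins* if some guess is within $2\delta\sigma\sqrt p$ of $\bar a$, with $\sigma$ as below.

**Lemma 5.** Let $\theta$ be $\sqrt{n/N}$, or $\sqrt{n/s}$, or $\kappa^{3/2}/n$ with $\kappa\ge8$. There are a joint Gaussian law with
$$a_j\sim\mathcal N(0,\sigma_j^2I),\quad\sigma_j\le1,\qquad\bar a\sim\mathcal N(0,\sigma^2I),\quad c/m\le\sigma\le1,$$
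and an integer $K\ge c\theta/\sigma$, such that every $K$-call protocol wins with probability at most $2NQ2^{-p}$. For the first and third choices of $\theta$ and one-bit messages, one can take $K\ge cp\theta/\sigma$.

*Proof.* Call a conditional law of $\bar a$ *spread* if its density is at most $(7/\sigma)^p$. By Section A.3, a fixed guess then wins with probability at most $(14\delta\sqrt{2\pi e})^p\le4^{-p}$. A Gaussian with covariance at least $\sigma^2I/96$ is spread. Below, the vectors $\xi$ are independent standard Gaussians.

*Case $\theta=\sqrt{n/N}$.* Let $\mathcal J$ be the set of samples stored on at most $4N/n$ machines. By Markov's inequality, $|\mathcal J|\ge3m/4$. Put $\beta=(5N/n)^{-1/2}$ and
$$a_j=\beta\Big(\xi_0+\sum_{i:\,j\in S_i}\xi_i\Big)\ \text{ for }j\in\mathcal J,\qquad a_j=0\ \text{ otherwise}.$$
Then $\bar a=\beta(w_0\xi_0+\sum_iw_i\xi_i)$, with $3/4\le w_0\le1$ and $0\le w_i\le1/n$. Since $N\le2n^2$, we get $\frac9{16}\beta^2\le\sigma^2\le3\beta^2$.

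The view of machine $i$ is a function of $\xi_0+\xi_i$ and the other $\xi_{i'}$. These are independent of $\xi_0-\xi_i$. Given the view, each coordinate of $\bar a$ therefore has variance at least $\beta^2(w_0-w_i)^2/2\ge\sigma^2/96$. So the law is spread, which proves the claim with $K=1$.

For bits, take $K=p$. There are at most $2^p$ transcripts, so a view determines at most $2^pQ$ possible guesses. Take a union bound over these guesses and over the machines.

*Case $\theta=\sqrt{n/s}$.* Take $a_j=\xi_j$, so that $\sigma=m^{-1/2}$, and let $K=\lfloor n/2\rfloor$. Reveal the view of each machine when it is called. These views determine all calls and guesses. At least $m/2$ vectors stay unrevealed, and they remain independent standard Gaussians. So the law of $\bar a$ is spread.

*Case $\theta=\kappa^{3/2}/n$.* At least $2m-Ns=\kappa s$ samples are stored exactly once; call them private. Greedily form disjoint groups of machines, each with at least $s$ and fewer than $2s$ private samples, until fewer than $s$ remain. This gives $g\ge\kappa/2\ge4$ groups.

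Assign $\xi_\gamma$ to exactly $s$ private samples of group $\gamma$, and zero to all other samples. Then $\bar a=\frac1n\sum_\gamma\xi_\gamma$ and $\sigma=\sqrt g/n$. Each machine sees at most one $\xi_\gamma$. With $K=\lfloor g/2\rfloor$, the revealing argument above applies.

For bits, take $K=(g-1)p$. The inputs that produce a given transcript form a product set $\prod_\gamma A_\gamma$. Transcripts of probability below $2^{-gp}$ have total probability at most $2^{-p}$.

For any other transcript, at least $g/2$ of the sets $A_\gamma$ have Gaussian measure at least $4^{-p}$. Condition on such a transcript and on the view of one machine. The $\xi_\gamma$ remain independent. At least $g/2-1\ge g/4$ of them have density at most $4^p(2\pi)^{-p/2}\le2^p$.

By Lemma 3, their sum has density at most $(16e/g)^{p/2}\le(7/\sqrt g)^p$. Adding the other independent vectors preserves this bound. So the law of $\bar a$ is spread, while the guesses of this machine are fixed. The winning probability is at most $2^{-p}+NQ4^{-p}$. ∎

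### D.2 A chain with locks

Let $\psi(t)=10t^3-15t^4+6t^5$ on $[0,1]$, extended by 0 on the left and by 1 on the right. This function is $C^2$ and satisfies
$$0\le\psi'\le2,\qquad|\psi''|\le6,\qquad(\psi')^2\le12\psi,\qquad\psi'\ge1\text{ on }[\tfrac13,\tfrac23].$$
The third bound follows from the second and $\psi\ge0$.

Set $\rho_R(x)=\psi(2-\|x\|/R)\,x$. This map is the identity for $\|x\|\le R$, has norm at most $2R$, and is 4-Lipschitz. Its second derivative is $O(1/R)$.

The variable is $w=(x_1,\dots,x_M,y)$, with $x_l\in\mathbb R^{d'}$ and $y\in\mathbb R^p$. The parameters are unit vectors $v_1,\dots,v_M\in\mathbb R^{d'}$ and vectors $a_{kj}\in\mathbb R^p$, for $0\le k<M$ and $j\in[m]$. The *keys* are $u_k=\frac1m\sum_ja_{kj}$. Put
$$z_l=\langle v_l,\rho_{2000}(x_l)\rangle,\qquad b_l=\psi(z_l-2),\qquad b_0=1,\qquad\pi_k=b_k\prod_{l>k}(1-b_l).$$
Thus $\pi_k$ is the probability that $k$ is the last success in independent trials with success probabilities $b_l$. Define
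$$F_j(w)=\frac{\|w\|^2}2-480\sum_{l=1}^M\psi\Big(\frac{z_l-1}3\Big)-\sum_{k=0}^{M-1}\pi_k\Big[\langle a_{kj},\rho_5(y)\rangle+27\,\psi\Big(2-\frac{2\|y-u_k\|}\delta\Big)\psi\Big(\frac{z_{k+1}+4}9\Big)\Big].$$
The second term in the bracket is *lock $k$*. The mean $F$ of the $F_j$ is given by the same formula, with $u_k$ in place of $a_{kj}$.

Let $F_j^{(k)}$ be obtained from $F_j$ by deleting lock $k$ and replacing $z_l$ by 0 for all $l>k$. It depends only on $v_1,\dots,v_k$, on the vectors $a_{k'j'}$ with $k'<k$, and on $a_{kj}$.

**Lemma 6.** Suppose $\|u_k\|\le1$ and $\|a_{kj}\|\le1/\sigma$ for all $k$ and $j$, where $\sigma\le1$. For an absolute constant $C_0\ge1$:

(a) each $F_j$ is $(C_0/\sigma)$-smooth, and $F(0)-\inf F\le C_0M$;

(b) if $z_M<1$, then $\|\nabla F(w)\|\ge\delta/2$;

(c) $F_j=F_j^{(k)}$ near every point at which $\|y-u_k\|>\delta$ and $z_l<1$ for all $l>k$.

*Proof.* (a) For constants $|c_k|\le1$, the function $\Phi=\sum_kc_k\pi_k$ is multilinear in $b_1,\dots,b_M$. For $l<l'$,
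$$|\partial_{b_l}\Phi|\le2\prod_{i>l}(1-b_i),\qquad|\partial_{b_l}\partial_{b_{l'}}\Phi|\le2\prod_{i>l,\,i\ne l'}(1-b_i).\tag6$$
Using $(\psi')^2\le12\psi$, we obtain $\|\nabla_z\Phi\|^2\le48\sum_l\pi_l\le48$.

The diagonal entries of $\nabla_z^2\Phi$ are at most 12 in absolute value. The squares of its other entries sum to at most
$$1152\sum_{l<l'}b_lb_{l'}\prod_{i>l,\,i\ne l'}(1-b_i)\le1152,$$
because the events "the last two successes are $l$ and $l'$" are disjoint.

Choosing the signs $c_k$ shows that $\sum_k|\partial_e\pi_k|$ and $\sum_k|\partial_e^2\pi_k|$ are $O(1)$ for every unit direction $e$. Each bracket has value, gradient and Hessian $O(1/\sigma)$ in $(z,y)$.

By the product rule, $G_j:=F_j-\|w\|^2/2$ has partial derivatives and Hessian norm $O(1/\sigma)$ as a function of $(z,y)$. The map $w\mapsto(z,y)$ is 4-Lipschitz. The remaining chain-rule term is block diagonal, with blocks $\partial_{z_l}G_j\,\nabla^2z_l$. This proves smoothness.

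The brackets of $F$ are at most 37 in absolute value, so $F(0)-\inf F\le480M+74$.

(b) Suppose $\|\nabla F(w)\|<\delta/2$, and let $G=F-\|w\|^2/2$. By (6), the derivative in $z_l$ of the last sum in $F$ is at most $2\cdot2\cdot37+6=154$ in absolute value. Hence $|\partial_{z_l}G|\le474$.

If $\|x_l\|\ge2000$, then $\|\nabla_{x_l}F\|\ge2000-4\cdot474>1$. If $\|y\|\ge5$, all locks vanish and $\|\nabla_yF\|\ge1$. Both are impossible. So all the maps $\rho$ are locally the identity, and
$$\langle v_l,\nabla_{x_l}F\rangle=z_l+\partial_{z_l}G.$$

If $z_l\in[2,3]$, this is at most $3-160+154=-3$, which is also impossible. So every $b_l$ is locally equal to 0 or to 1. Since $z_M<1$, there is $k<M$ with $\pi_k=1$ locally and $z_{k+1}<2$.

Lock $k$ is nonincreasing in $\|y-u_k\|$, so $\nabla_yF=(1+t)(y-u_k)$ for some $t\ge0$. Therefore $\|y-u_k\|<\delta/2$, and the lock's first $\psi$-factor equals 1. It follows that
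$$\langle v_{k+1},\nabla_{x_{k+1}}F\rangle\le z_{k+1}-3\psi'\Big(\frac{z_{k+1}+4}9\Big)\le-1,$$
both when $z_{k+1}\le-1$ and when $-1<z_{k+1}<2$. This is a contradiction.

(c) Near such a point, lock $k$ vanishes. So do $b_l$, $\pi_l$ and $\psi((z_l-1)/3)$ for all $l>k$. ∎

### D.3 Main result

It suffices to prove each term of the bounds separately. If $\kappa<8$, the term $\kappa^{3/2}/n$ is at most $C\sqrt{n/N}$ and can be ignored. So fix $\theta$ as in Lemma 5, set $p=\lceil d/2\rceil$, and take the corresponding $\sigma$ and $K$.

**The instance.** Let
$$M=\Big\lfloor\frac{\delta^2\sigma T}{16C_0^2}\Big\rfloor,\qquad d'=\Big\lfloor\frac{d-p}M\Big\rfloor.$$
Since $T\ge Cm$ and $\sigma\ge c/m$, we have $2\le M\le T$. The losses ignore any leftover coordinates.

Draw the $v_l$ independently and uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$. Set $a_{0j}=0$. For each $k\ge1$, draw $(a_{kj})_j$ independently from the law in Lemma 5, and divide by $2\sigma\sqrt p$. Define
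$$\phi_j(w)=\gamma\lambda F_j(w/\lambda),\qquad\gamma=\frac{4\sqrt\varepsilon}\delta,\qquad\lambda=\frac{C_0\gamma}{\sigma L}.$$

Call the instance *legal* if the hypotheses of Lemma 6 hold. By Gaussian concentration, this fails with probability at most $M(m+1)e^{-p/2}$.

A legal instance satisfies Assumptions 1–2, and $\|\nabla f\|^2\ge4\varepsilon$ wherever $z_M<1$. From now on we use the unscaled variables.

**A simulated run.** Run the algorithm for at most $(M-1)K$ calls. For $1\le k<M$, let *stage $k$* consist of calls $(k-1)K+1,\dots,kK$. Answer all queries of stage $k$ using $F_j^{(k)}$ in place of $F_j$. Note that the free vector $\nabla f(0)$ depends only on $v_1$.

Condition on the seed, on all the $v_l$, and on the vectors $a_{k'j}$ with $k'<k$. Stage $k$ is then a $K$-call protocol with input $(a_{kj})_j$. Its guesses are the $y$-components of the queries. By Lemma 5, some query of this stage has $\|y-u_k\|\le\delta$ with probability at most $2NQ2^{-p}$.

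Queries made before stage $l$ are independent of $v_l$. Any output of the simulated run is independent of $v_M$. Since $\|\rho_{2000}\|\le4000$, Hoeffding's inequality shows that each such point has $z_l\ge1$ (respectively $z_M\ge1$) with probability at most $e^{-cd'}$.

The probability that the instance is illegal or that one of these events occurs is at most
$$M\Big[(m+1)e^{-p/2}+2NQ2^{-p}+(NQ+1)e^{-cd'}\Big]\le\frac14,$$
where we used $d\ge CT\log(mQT)$ and $N\le2m^2$.

**Conclusion.** Outside these events, Lemma 6(c) and induction on the queries show that the simulated run coincides with the real run. So if the real run stops within $(M-1)K$ calls, its output has $\|\nabla f(\hat x)\|^2\ge4\varepsilon$.

On each legal instance, Markov's inequality bounds the probability of such an output by $1/4$. Hence, with probability at least $1/2$, the instance is legal and the algorithm makes more than $(M-1)K$ calls.

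Some legal instance therefore has expected cost at least $(M-1)K/2\ge c\,\sigma TK$. By Lemma 5, this is at least $c\,\theta T$ for messages and at least $c\,\theta\,dT$ for bits. ∎
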